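\documentclass[12pt,leqno,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[width=6.5in,height=8.8in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pn}{\mathcal{P}_n}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Z}{\mathcal{Z}_n^{\Phi}}
\newcommand{\hZ}{\widehat{\mathcal{Z}}_n^{\Phi}}
\newcommand{\dbar}{\overline{\partial}}
\newcommand{\ddb}{i\partial\overline{\partial}}
\newcommand{\dW}{\mathsf{d}_2}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\title[A sharp curvature condition for asymptotic normality]
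{A sharp curvature condition for asymptotic normality\\
of zeros of Gaussian random polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove a central limit theorem for $\mathscr C^3$ linear statistics of the zero
divisors of Gaussian random polynomials on $\C^m$, defined by varying weights
$\varphi_n$ that are merely continuous and of superlogarithmic growth. The test
form is supported in an open set on which every $\varphi_n$ equals its
equilibrium potential. The only further assumption is that
$\ddb\varphi_n\geq c_n\,\ddb|z|^2$ on this set, with $\sqrt n\,c_n\to\infty$.
This threshold is sharp: for every $a>0$, asymptotic normality can fail with
$c_n=a/\sqrt n$, even for smooth weights. For a single weight in one variable,
the curvature condition can be replaced by the integrability of $1/\Delta\varphi$.
\end{abstract}

\maketitle

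\section{Introduction}

Fix $\epsilon>0$. By a \emph{weight} we mean a continuous function
$\varphi:\C^m\to\R$ such that
\begin{equation}\label{growth}
\varphi(z)\geq(1+\epsilon)\log|z|\quad\text{for all large }|z|.
\end{equation}
Given weights $\varphi_n$, we equip the space $\pn$ of polynomials of degree at
most $n$, for $n>m/\epsilon$, with the inner product of
$L^2(e^{-2n\varphi_n}dV)$, where $dV$ is Lebesgue measure. The associated
\emph{Gaussian random polynomial} is $f_n=\sum_{j=1}^{d_n}\zeta_jP_j^n$, where
$d_n=\dim\pn$, the $P_j^n$ form an orthonormal basis, and the $\zeta_j$ are
independent standard complex Gaussians. We write $\omega=\ddb|z|^2$ and
\[
\varphi_n^e=\sup\{v\in\mathcal L:\ v\leq\varphi_n\},\qquad
D_n=\{\varphi_n^e=\varphi_n\}.
\]
Here $\mathcal L$ is the class of plurisubharmonic (psh) functions $v$ on $\C^m$
with $v\leq\log(1+|z|)+O(1)$. The equilibrium potential $\varphi_n^e$ itself
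belongs to $\mathcal L$ \cite[Appendix B]{SaTo}.

A \emph{test form} on a bounded open set $U$ is a real $(m-1,m-1)$-form $\Phi$
with $\mathscr C^3$ coefficients, compact support in $U$, and
$\partial\dbar\Phi\not\equiv0$. We study the linear statistic of the zero divisor
of $f_n$ and its normalization,
\[
\Z=\langle[Z_{f_n}],\Phi\rangle,\qquad \hZ=\frac{\Z-\E\Z}{\sqrt{\Var\Z}}.
\]
The question is how much must be assumed about the weights for $\hZ$ to converge
in distribution to a standard real Gaussian variable $\N$.

The first results of this type are due to Sodin and Tsirelson \cite{ST}, who
derived them in one variable from a general criterion on the correlation kernel;
see also \cite{NS}. Shiffman and Zelditch \cite{SZ} verified the criterion for
powers of a line bundle with a smooth positive metric. For weighted polynomials,
Bayraktar \cite[Theorem 1.1]{Bay} proved asymptotic normality when $U$ is
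relatively compact in the bulk, that is, in the part of the interior of $D_n$
where $\varphi_n$ is smooth and strictly psh. He assumes that the $\varphi_n$ are
of class $\mathscr C^3$, that \eqref{growth} holds outside a fixed large ball,
and that
\begin{itemize}
\item[(1)] $\varphi_n$ and $d\varphi_n$ are uniformly bounded on this ball;
\item[(2)] the third derivatives of $\varphi_n$ are $o(\sqrt n/\log^3n)$ on this ball;
\item[(3)] $c\,\omega\leq\ddb\varphi_n\leq A\,\omega$ on $\overline U$, with constants $c,A>0$.
\end{itemize}
He also treats a single $\mathscr C^2$ weight \cite[Theorem 1.2]{Bay}. Bojnik and
G\"uny\"uz \cite{BG} obtained an analogue for sequences of line bundles with
$\mathscr C^3$ metrics, whose third derivatives are controlled and whose
normalized curvatures converge uniformly to a K\"ahler form. In one variable,
Buckley, Massaneda and Ortega-Cerd\`a \cite{BMO} allow a fixed subharmonic weight
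whose Laplacian is doubling and satisfies a two-sided local flatness condition.
Recently Guo \cite{Guo} extended the theorem of \cite{SZ} to common zeros in
every codimension. His metrics are smooth and positive, and his criterion assumes
a Bargmann--Fock scaling limit of the Bergman kernel. We refer to \cite{Guo} for
further applications of the Sodin--Tsirelson criterion.

We show that for divisors a lower bound on the curvature is enough, and that this
bound may tend to zero. Below, $\dW$ is the quadratic Wasserstein distance, that
is, the least $L^2$ distance between two random variables with the given laws.

\begin{thm}\label{main}
Let $\Phi$ be a test form on a bounded open set $U\subset\C^m$. Let $\varphi_n$
be weights such that $U\subset D_n$ and, in the sense of currents,
\begin{equation}\label{curv}
\ddb\varphi_n\geq c_n\,\omega\ \text{ on }U,\qquad\text{where }\sqrt n\,c_n\to\infty.
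\end{equation}
Then $\hZ\to\N$ in distribution. More precisely, there is $C=C(U,\Phi)$ such that
for all large $n$
\[
C^{-1}n^{-m}\leq\Var\Z\leq C(nc_n)^{-m},\qquad
\dW(\hZ,\N)\leq C(\sqrt n\,c_n)^{-m/4}.
\]
\end{thm}

Already for constant $c_n$ this contains both central limit theorems of
\cite{Bay}. It removes (1), (2), the upper bound in (3), and the
differentiability of the weights. The curvature may have a singular part and may
oscillate at any scale. We do not claim that the exponent $m/4$ in the rate is
optimal, but the condition on $c_n$ is.

\begin{thm}\label{sharp}
For every $m\geq1$ and $a>0$ there are a ball $U$, a smooth test form $\Phi$ on
$U$ and smooth weights $\varphi_n$ with the following properties. The ball $U$ is
relatively compact in the bulk of every $\varphi_n$, conditions {\rm(1)} and
{\rm(2)} hold,
\[
a\,n^{-1/2}\,\omega\leq\ddb\varphi_n\leq A\,\omega
\]
for a constant $A$, and no subsequence of $\hZ$ converges in distribution to $\N$.
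\end{thm}

Our estimates are stable under bounded perturbations of $n\varphi_n$. For a single
weight, this allows us to treat curvatures with no positive lower bound.

\begin{thm}\label{single}
Let $m=1$, let $\varphi_n=\varphi$ be a fixed weight, and let $U$ be a bounded
open set on which $\varphi^e=\varphi$. Let $\gamma$ be the density of the
absolutely continuous part of the measure $\Delta\varphi$ on $U$. If
$1/\gamma\in L^1(U)$, then $\hZ\to\N$ in distribution for every test form $\Phi$
on $U$. This conclusion can fail if one only assumes that $1/\gamma\in L^p(U)$
for all $0<p<1$.
\end{thm}

The same proof gives a version of Theorem \ref{main} for line bundles with
continuous metrics (Theorem \ref{bundles}), which contains the central limit
theorems of \cite{SZ} and \cite{BG}.

The proof uses no scaling limit. Put $\ell=(nc_n)^{-1/2}$. In \S2 we show that
the normalized Bergman kernel decays at the scale $\ell$, using the $\dbar$
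methods of Demailly \cite{Dem}, Delin \cite{Del} and Lindholm \cite{Lin}. The
Sodin--Tsirelson criterion asks for a variance at least comparable to the largest
correlation volume, for which we only have the bound $\ell^{2m}$. In \S3 we prove
a criterion that only requires the variance to be large compared with the
\emph{square} of $\ell^{2m}$. It is inspired by Chatterjee's second order
Poincar\'e inequality \cite{Cha} and by the martingale embeddings of Eldan,
Mikulincer and Zhai \cite{EMZ}. A dimension count bounds the variance from below
by a multiple of $n^{-m}$, and $\ell^{4m}=o(n^{-m})$ is exactly the condition in
\eqref{curv}. The counterexamples are given in \S4. For non-Gaussian limits of a
different kind, concerning zero counts in the hyperbolic disc, see \cite{BN}.

\section{Bergman kernel estimates}

Fix $n$ and put $d\mu=e^{-2n\varphi_n}dV$. Norms and inner products of functions
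are those of $L^2(\mu)$. Let $K(z,w)=\sum_jP_j^n(z)\overline{P_j^n(w)}$ be the
Bergman kernel of $\pn$, and set
\[
e_x=\frac{K(\cdot,x)}{\sqrt{K(x,x)}},\qquad
\rho(x,y)=\langle e_y,e_x\rangle=\frac{K(x,y)}{\sqrt{K(x,x)K(y,y)}}.
\]
Thus $\|e_x\|=1$ and $\langle h,e_x\rangle=h(x)/\sqrt{K(x,x)}$ for $h\in\pn$.

Let $\ell>0$ and $M\geq0$. We say that \emph{$\varphi_n$ satisfies
$\mathrm H(\ell,M)$ on an open set $U$} if there is $v\in\mathcal L$ such that
\[
v\leq\varphi_n\ \text{ on }\C^m,\qquad
v\geq\varphi_n-\frac Mn\ \text{ on }U,\qquad
\ddb(nv)\geq\ell^{-2}\omega\ \text{ on }U.
\]
If $U\subset D_n$ and $\ddb\varphi_n\geq c_n\omega$ on $U$ with $c_n>0$, then
$v=\varphi_n^e$ shows that $\mathrm H((nc_n)^{-1/2},0)$ holds. Throughout this
section we assume $\mathrm H(\ell,M)$ on $U$, and all constants depend only on $m$
and $M$. We write $U_r=\{x:B(x,5r)\subset U\}$.

\begin{thm}\label{kernel}
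There are $c,C>0$ such that for $r\geq C\ell$ and $x,y\in U_r$,
\begin{gather}
\int_{\C^m}\exp\Big(\frac{c\min(|w-x|,r)}{\ell}\Big)|e_x(w)|^2\,d\mu(w)\leq C,\label{agmon}\\
|\rho(x,y)|^2\leq\exp\big(-c\min(t,t^2)\big),\qquad t=\frac{\min(|x-y|,r)}{\ell}.\label{decay}
\end{gather}
\end{thm}

We use H\"ormander's estimate in the following form
\cite[Th\'eor\`eme 5.1]{Dem}. Let $p$ be psh on $\C^m$ with $\ddb p\geq b\,\omega$
on $U$, where $b>0$. Let $\alpha$ be a smooth $\dbar$-closed $(0,1)$-form with
compact support in $U$ and $\int|\alpha|^2e^{-p}dV<\infty$. Then $\dbar u=\alpha$
has a solution with $\int|u|^2e^{-p}dV\leq b^{-1}\int|\alpha|^2e^{-p}dV$.

\begin{lem}\label{dbar}
Let $\eta$ be locally the sum of a smooth and a psh function, with
$\ddb\eta\geq-\ell^{-2}\omega$, and let $G$ be a smooth function. Suppose that
outside a compact subset of $U$, the function $\eta$ is constant and $G$ equals a
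polynomial $P\in\pn$. Then there is $h\in\pn$ with
\[
\int|G-h|^2e^{-\eta}d\mu\leq e^{2M}\ell^2\int|\dbar G|^2e^{-\eta}d\mu.
\]
\end{lem}

\begin{proof}
We may assume that the right side is finite. Solve $\dbar u=\dbar G$ with
$p=2nv+\eta$ and $b=\ell^{-2}$, and put $h=G-u$. The estimate follows because
$e^{-2n\varphi_n}\leq e^{-2nv}$ on $\C^m$ and
$e^{-2nv}\leq e^{2M}e^{-2n\varphi_n}$ on $U$. The entire function $h-P$ equals
$-u$ outside a compact set. Since $v\in\mathcal L$, it follows that
$\int|h-P|^2(1+|z|)^{-2n}dV<\infty$. The sub-mean value inequality on unit balls
gives $h-P=O(|z|^n)$, so $h\in\pn$.
\end{proof}

\begin{lem}\label{interp}
There is $\Lambda_0\geq1$ with the following property. Let $R\geq\Lambda_0\ell$,
$B(y,4R)\subset U$ and $|x-y|<R$. For every holomorphic function $g$ on $B(y,4R)$
there is $h\in\pn$ with
\[
h(x)=g(x),\qquad h(y)=g(y),\qquad\|h\|^2\leq C\int_{B(y,3R)}|g|^2d\mu.
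\]
\end{lem}

\begin{proof}
Let $0\leq\theta\leq1$ be a translated and dilated copy of a fixed cut-off
function, equal to $1$ on $B(y,2R)$ and supported in $B(y,3R)$. Put
\[
\eta(w)=2m\,\theta(w)\Big(\log\frac{|w-x|}R+\log\frac{|w-y|}R\Big).
\]
Then $\eta\leq C$, and $\eta$ is psh on $B(y,2R)$. On the shell
$2R\leq|w-y|\leq3R$ we have $|\eta|\leq C$ and $|\nabla^2\eta|\leq CR^{-2}$. If
$\Lambda_0$ is large, Lemma \ref{dbar} therefore applies to $G=\theta g$. It gives
$h\in\pn$ with
\[
\int|\theta g-h|^2e^{-\eta}d\mu\leq C\ell^2R^{-2}\int_{B(y,3R)}|g|^2d\mu.
\]
This implies the norm bound. As $e^{-\eta}$ is not integrable near $x$ or near
$y$, the function $g-h$ vanishes at both points.
\end{proof}

Take $x=y$ and $R=R_0:=\Lambda_0\ell$ in Lemma \ref{interp}. We obtain
\begin{equation}\label{submean}
|\langle g,e_y\rangle|^2\leq C\int_{B(y,3R_0)}|g|^2d\mu
\qquad\text{for }g\in\pn,\ B(y,4R_0)\subset U.
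\end{equation}
This replaces the usual weighted sub-mean value inequality, which requires an
upper bound on the curvature.

\begin{proof}[Proof of Theorem \ref{kernel}]
We assume $r\geq R_0$. Fix a smooth nondecreasing function $q$ on $[0,\infty)$
such that $q(s)\leq s$, $q(s)=s$ for $s\leq1$, and $q$ is constant for $s\geq2$.
For a constant $0<\kappa\leq1$ to be chosen, put
\[
\tau(w)=\frac{\kappa r}{\ell}\,q\Big(\frac{\sqrt{\ell^2+|w-x|^2}}{r}\Big).
\]
This function is smooth and constant outside $B(x,2r)$. It satisfies
\[
\frac{\kappa\min(|w-x|,r)}{\ell}\leq\tau(w)\leq1+\frac{|w-x|}{\ell},\qquad
|\nabla\tau|\leq\frac{C\kappa}{\ell},\qquad|\nabla^2\tau|\leq\frac{C\kappa}{\ell^2}.
\]
Let $I=\int e^\tau|e_x|^2d\mu<\infty$. If $\kappa$ is small, Lemma \ref{dbar} with
$\eta=\tau$ and $G=e^\tau e_x$ gives $h\in\pn$ such that
\[
\int|G-h|^2e^{-\tau}d\mu\leq C\kappa^2I\leq I/4.
\]
Hence $|\langle G-h,e_x\rangle|\leq I/2$. Since $0\leq\tau\leq C$ on $B(x,3R_0)$,
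we also have $\int_{B(x,3R_0)}|h|^2d\mu\leq CI$. By \eqref{submean},
$|\langle h,e_x\rangle|\leq C\sqrt I$. Therefore
\[
I=\langle G,e_x\rangle\leq C\sqrt I+I/2,
\]
which proves \eqref{agmon}.

Next apply \eqref{submean} to $g=e_x$. On $B(y,3R_0)$ we have
$\min(|w-x|,r)\geq t\ell-3R_0$, so \eqref{agmon} gives
$|\rho(x,y)|^2\leq Ce^{-ct}$. Thus there is a constant $\Lambda\geq\Lambda_0$ such
that $|\rho(x,y)|^2\leq e^{-ct/2}$ whenever $t\geq\Lambda$.

It remains to consider $0<t<\Lambda$. We now require $r\geq\Lambda\ell$, so that
$|x-y|=t\ell$. Apply Lemma \ref{interp} with $R=\Lambda\ell$ to
\[
g(w)=e_y(w)\sum_{j=1}^m(w_j-x_j)\overline{(y_j-x_j)}.
\]
The resulting $h\in\pn$ satisfies $h\perp e_x$, $\langle h,e_y\rangle=|x-y|^2$ and
$\|h\|^2\leq C\ell^2|x-y|^2$. Consequently
\[
|x-y|^4=|\langle h,e_y-\rho(x,y)e_x\rangle|^2
\leq C\ell^2|x-y|^2\big(1-|\rho(x,y)|^2\big).
\]
Hence $|\rho(x,y)|^2\leq1-ct^2\leq e^{-ct^2}$, and \eqref{decay} follows.
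\end{proof}

\section{Asymptotic normality of random zeros}

We first work with a general Gaussian process. Let $(X,d)$ be a compact metric
space with a finite Borel measure $\nu$. Let $(e_x)_{x\in X}$ be a Borel family of
unit vectors in a finite-dimensional complex Hilbert space $\mathcal H$, and let
$f$ be a standard complex Gaussian vector in $\mathcal H$. Put
$\xi(x)=\langle f,e_x\rangle$ and $\rho(x,y)=\langle e_y,e_x\rangle$. We denote by
$\zeta$ a standard complex Gaussian variable. For bounded real Borel functions
$\chi,\chi'$ define
\begin{gather*}
F(\chi)=\int_X\chi(x)\big(\log|\xi(x)|-\E\log|\zeta|\big)\,d\nu(x),\\
V_k(\chi,\chi')=\iint|\rho(x,y)|^{2k}\chi(x)\chi'(y)\,d\nu(x)d\nu(y),
\qquad V_k(\chi)=V_k(\chi,\chi).
\end{gather*}
Let $\Pi_x$ be the orthogonal projection onto $\C e_x$. Then $V_k(\chi)$ is the
squared Hilbert--Schmidt norm of $\int\chi(x)\Pi_x^{\otimes k}d\nu(x)$. In
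particular the forms $V_k$ are positive semidefinite, and
\begin{equation}\label{HS}
V_1(\chi)=\|T_\chi\|_{HS}^2,\qquad T_\chi:=\int\chi(x)\Pi_x\,d\nu(x).
\end{equation}
Also $V_k(\chi)\leq V_1(|\chi|)$, since $|\rho|\leq1$. For jointly complex
Gaussian standard variables $\zeta_1,\zeta_2$ one has (see \cite[\S2]{NS})
\begin{equation}\label{cov}
\Cov(\log|\zeta_1|,\log|\zeta_2|)
=\sum_{k\geq1}\frac{|\E\zeta_1\overline{\zeta_2}|^{2k}}{4k^2}.
\end{equation}
It follows that
\begin{equation}\label{var}
\tfrac14V_1(\chi)\leq\E F(\chi)^2=\sum_{k\geq1}\frac{V_k(\chi)}{4k^2}\leq V_1(|\chi|).
\end{equation}

\begin{thm}\label{criterion}
Suppose that every ball of radius $R$ in $X$ has measure at most $AR^{2m}$, and
that for some $c>0$ and $0<\ell\leq1$,
\begin{equation}\label{hyp}
|\rho(x,y)|^2\leq\exp\big(-c\min(t,t^2)\big),\qquad t=d(x,y)/\ell,
\end{equation}
for all $x,y\in X$. Let $\psi:X\to[-1,1]$ be $L$-Lipschitz, with $L\geq1$, and
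suppose that $\sigma^2=\E F(\psi)^2>0$. Then
\[
\dW\big(F(\psi)/\sigma,\N\big)\leq C\big(\ell^{2m}/\sigma\big)^{1/4},
\]
where $C$ depends only on $m,A,c,L$ and $\nu(X)$.
\end{thm}

The following lemma provides the normal approximation. Its bound involves the
true variance, so it is not affected by cancellations between the positive and
negative parts of $\psi$.

\begin{lem}\label{embed}
Let $W$ be a standard Brownian motion in $\R^D$. Let $b:[0,1]\times\R^D\to\R^D$ be
bounded and Borel, with $b_t=b(t,\cdot)$ being $L_t$-Lipschitz. Put
$Y=\int_0^1b_t(W_t)\cdot dW_t$ and $\sigma_*^2=\E Y^2$. Then
\[
\dW(Y,\sigma_*\N)^2\leq2\sigma_*\Big(\int_0^1L_t^2\,dt\Big)^{1/2}.
\]
\end{lem}

\begin{proof}
Let $Q=\int_0^1|b_t(W_t)|^2dt$, so that $\E Q=\sigma_*^2$. The Gaussian Poincar\'e
inequality gives $\Var\big(|b_t(W_t)|^2\big)\leq4L_t^2\,\E|b_t(W_t)|^2$. By the
Minkowski and Cauchy--Schwarz inequalities,
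\[
\|Q-\sigma_*^2\|_2\leq2\int_0^1L_t\big(\E|b_t(W_t)|^2\big)^{1/2}dt
\leq2\sigma_*\Big(\int_0^1L_t^2\,dt\Big)^{1/2}.
\]
By the Dambis--Dubins--Schwarz theorem \cite[Chapter V, \S1]{RY}, on an enlarged
probability space $Y=\beta_Q$, where $\beta$ is a real Brownian motion for a
filtration in which $Q$ is a stopping time. The variable $\beta_{\sigma_*^2}$ has
the law of $\sigma_*\N$, and It\^o's isometry gives
$\E(\beta_Q-\beta_{\sigma_*^2})^2=\E|Q-\sigma_*^2|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{criterion}]
Put
\[
\lambda=\ell^{2m},\qquad s=\lambda/\sigma,\qquad\delta=\ell^{m/(m+2)},
\]
so that $\delta^{2m+4}=\lambda$. The distance to be estimated is at most $2$, so
we may assume $s<1$. Integrating \eqref{hyp} with the help of the bound on the
measure of balls, we get
\begin{equation}\label{rows}
\sup_x\int|\rho(x,y)|^{j}d\nu(y)
\leq C\lambda\int_0^\infty e^{-cj\min(t,t^2)/2}\,t^{2m-1}dt
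\leq C\lambda j^{-m},\qquad j\geq1.
\end{equation}
Let $J:\mathcal H\to L^2(\nu)$ be given by $Ja(x)=\langle a,e_x\rangle$. The
operator $JJ^*$ has kernel $\rho$. Schur's test and \eqref{rows} with $j=1$ yield
\begin{equation}\label{frame}
\int|\langle a,e_x\rangle|^2d\nu(x)\leq C\lambda\|a\|^2,\qquad a\in\mathcal H.
\end{equation}
We split $\psi=\psi_1+\psi_2$, where $\psi_1=\psi\one_{\{|\psi|>\delta\}}$. The
logarithm will be regularized at different scales on the two parts.

\smallskip
\textbf{Step 1: both parts have variance $O(\sigma^2)$.}
If $\psi(x)\psi_1(y)<0$, then $d(x,y)>\delta/L$. Since
$\delta/\ell=\ell^{-2/(m+2)}$, the bound \eqref{hyp} shows that the integral of
$|\rho|^2$ over such pairs is at most $C\lambda^2$. For all other pairs,
$\psi(x)\psi_1(y)\geq|\psi_1(x)||\psi_1(y)|$. Hence
\[
V_1(|\psi_1|)\leq V_1(\psi,\psi_1)+C\lambda^2
\leq\tfrac12V_1(\psi)+\tfrac12V_1(|\psi_1|)+C\lambda^2,
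\]
where we used that $V_1$ is positive semidefinite. Now $V_1(\psi)\leq4\sigma^2$
and $\lambda<\sigma$. With \eqref{var} and $F(\psi_2)=F(\psi)-F(\psi_1)$ we obtain
\begin{equation}\label{parts}
\sup_kV_k(\psi_1)\leq V_1(|\psi_1|)\leq C\sigma^2,\qquad\E F(\psi_2)^2\leq C\sigma^2.
\end{equation}

\smallskip
\textbf{Step 2: regularization.}
Regard $\mathcal H$ as a real Euclidean space and write $f=W_1/\sqrt2$, where $W$
is a standard Brownian motion in $\mathcal H$. Let $F_t(\chi)$ be the conditional
expectation of $F(\chi)$ given $W$ up to time $t$. Take two conditionally
independent continuations of $W$ after time $t$. They give processes $\xi,\xi'$
with $\E\xi(x)\overline{\xi'(y)}=t\rho(x,y)$. By \eqref{cov},
$\E F_t(\chi)^2=\sum_kt^{2k}V_k(\chi)/(4k^2)$. Thus, for $0<u\leq1$,
\begin{equation}\label{tail}
\E\big(F(\chi)-F_{1-u}(\chi)\big)^2
=\sum_{k\geq1}\big(1-(1-u)^{2k}\big)\frac{V_k(\chi)}{4k^2}
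\leq\sum_{k\geq1}\min(1,2ku)\frac{V_k(\chi)}{4k^2}.
\end{equation}
We approximate $F(\psi)$ by
\[
Y=F_{1-s}(\psi_1)+F_{1-s\delta^2}(\psi_2).
\]
For $\chi=\psi_1$ and $u=s$, use \eqref{parts} and $\min(1,2ks)\leq\sqrt{2ks}$.
The right side of \eqref{tail} is then at most $C\sigma^2\sqrt s$.

For $\chi=\psi_2$ and $u=s\delta^2$, the terms with $k\leq\delta^{-2}$ contribute
at most $2s\,\E F(\psi_2)^2\leq Cs\sigma^2$. By \eqref{rows} we have
$V_k(\psi_2)\leq C\delta^2\lambda k^{-m}$, so the remaining terms contribute at most
\[
C\delta^2\lambda\sum_{k>\delta^{-2}}k^{-m-2}\leq C\lambda\delta^{2m+4}
=C\lambda^2=Cs^2\sigma^2.
\]
Altogether, with $\sigma_*=\|Y\|_2$,
\begin{equation}\label{approx}
|\sigma-\sigma_*|\leq\|F(\psi)-Y\|_2\leq C\sigma s^{1/4}.
\end{equation}

\smallskip
\textbf{Step 3: normal approximation of $Y$.}
For $u>0$ and $z\in\C$ let $g_u(z)=\E\log|z+\sqrt u\,\zeta|$. The function $g_1$
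is smooth and radial, with radial derivative $(1-e^{-|z|^2})/|z|$. So its first
and second derivatives are bounded. Since $g_u(z)=g_1(z/\sqrt u)+\frac12\log u$,
we get $|\nabla g_u|\leq C/\sqrt u$ and $|\nabla^2g_u|\leq C/u$. For $t<1$ we have
$F_t(\chi)=G_t^\chi(W_t)$, where
\[
G_t^\chi(w)=\int\chi(x)\Big(g_{1-t}\big(\langle w,e_x\rangle/\sqrt2\big)-g_1(0)\Big)d\nu(x).
\]
As $F_t(\chi)$ is a martingale starting at $0$, It\^o's formula gives
$F_t(\chi)=\int_0^t\nabla G_u^\chi(W_u)\cdot dW_u$. For unit vectors
$a,a'\in\mathcal H$, \eqref{frame} yields
\[
|\nabla^2G_t^\chi(w)(a,a')|
\leq\frac{C\|\chi\|_\infty}{1-t}\int|\langle a,e_x\rangle||\langle a',e_x\rangle|\,d\nu(x)
\leq\frac{C\lambda\|\chi\|_\infty}{1-t}.
\]
Therefore Lemma \ref{embed} applies to $Y$, with
\begin{gather*}
b_t=\one_{\{t<1-s\}}\nabla G_t^{\psi_1}+\one_{\{t<1-s\delta^2\}}\nabla G_t^{\psi_2},\\
L_t=\frac{C\lambda}{1-t}\big(\one_{\{t<1-s\}}+\delta\one_{\{t<1-s\delta^2\}}\big).
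\end{gather*}
Here $\int_0^1L_t^2dt\leq C\lambda^2/s$, and $\sigma_*\leq C\sigma$ by
\eqref{approx}. Hence
\[
\dW(Y,\sigma_*\N)^2\leq C\sigma\lambda s^{-1/2}=C\sigma^2s^{1/2}.
\]
The triangle inequality and \eqref{approx} now give
$\dW(F(\psi),\sigma\N)\leq C\sigma s^{1/4}$.
\end{proof}

We return to polynomials.

\begin{prop}\label{general}
Let $\Phi$ be a test form on $U$ and let $M\geq0$. There are $\ell_0,C>0$,
depending only on $U$, $\Phi$ and $M$, such that if $\varphi_n$ satisfies
$\mathrm H(\ell,M)$ on $U$ with $\ell\leq\ell_0$, then
\[
C^{-1}d_n^{-1}\leq\Var\Z\leq C\ell^{2m},\qquad
\dW(\hZ,\N)\leq C\big(d_n\ell^{4m}\big)^{1/8}.
\]
\end{prop}

\begin{proof}
Write $\frac1\pi\ddb\Phi=\psi\,dV$. Then $\psi$ is a nonzero $\mathscr C^1$
function with compact support $X\subset U$. After rescaling $\Phi$ we may assume
$|\psi|\leq1$. Take $\mathcal H=\pn$, $\nu=dV|_X$, and $e_x$ as in \S2. By the
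Poincar\'e--Lelong formula, $\Z=\int\psi\log|f_n|\,dV$. Hence
\[
\Z-\E\Z=F(\psi).
\]
Fix $r>0$ with $X\subset U_r$. As $X$ is bounded, $\min(|x-y|,r)\geq c|x-y|$ on
$X\times X$. So for small $\ell$, \eqref{decay} implies \eqref{hyp} with a smaller
constant. The upper bound for $\sigma^2=\Var\Z$ follows from \eqref{var} and
\eqref{rows}.

For the lower bound, let $S$ be the Toeplitz operator on $\pn$ defined by
$\langle Sg,h\rangle=\int\psi g\overline h\,d\mu$. Its norm is at most $1$, so
$\|S\|_{HS}\leq\sqrt{d_n}$. By \eqref{agmon}, for $x\in X$,
\[
|\langle Se_x,e_x\rangle-\psi(x)|\leq C\int\min(|w-x|,r)\,|e_x(w)|^2d\mu(w)\leq C\ell.
\]
If $\ell$ is small, this together with \eqref{HS} and \eqref{var} gives
\[
\frac12\int\psi^2dV\leq\int\psi(x)\langle Se_x,e_x\rangle\,dV(x)=\tr(ST_\psi)
\leq\sqrt{d_n}\,\|T_\psi\|_{HS}\leq2\sigma\sqrt{d_n}.
\]
Thus $\sigma\geq c\,d_n^{-1/2}$, and Theorem \ref{criterion} finishes the proof.
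\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Apply Proposition \ref{general} with $M=0$ and $\ell=(nc_n)^{-1/2}$, which tends
to $0$. Since $d_n\leq Cn^m$, we have $d_n\ell^{4m}\leq C(\sqrt n\,c_n)^{-2m}$.
\end{proof}

\begin{proof}[Proof of the first assertion of Theorem \ref{single}]
We spread out part of the curvature by adding a bounded function to $n\varphi$. A
similar regularization is used for doubling weights in \cite{Chr}. Fix an open set
$U'$ with $\supp\Phi\subset U'\Subset U$. Put
\[
\theta_n=\sup_z\int_{U\cap B(z,n^{-1/4})}\frac{dV}{\gamma},\qquad r=(\theta_n/n)^{1/4}.
\]
Then $\theta_n\to0$, because $1/\gamma$ is integrable. Let
$\gamma_n=\min(n\gamma,r^{-2})$ on $U$ and $\gamma_n=0$ elsewhere. For a function
$g$, let $\widetilde g(z)$ denote its average over $B(z,r)$.

For large $n$ and $z\in U'$ we have $r\leq n^{-1/4}$ and $B(z,r)\subset U$. Hence
\[
\int_{B(z,r)}\frac{dV}{\gamma_n}\leq\frac{\theta_n}n+\pi r^4=(1+\pi)r^4.
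\]
By the Cauchy--Schwarz inequality, $\widetilde\gamma_n\geq\frac{\pi}{1+\pi}r^{-2}\geq\frac12r^{-2}$
on $U'$.

Let $p$ be the logarithmic potential with $\Delta p=\gamma_n$, and put
$b=\widetilde p-p$. This function is continuous. Since $p$ is subharmonic and
$p(w)-|w-z|^2/(4r^2)$ is superharmonic in $w$, we have $0\leq b\leq1/8$. Define
\[
v=\varphi^e+\frac{b-1/8}{n}.
\]
As $n\Delta\varphi^e\geq\gamma_n$ on $\C$, we get
\[
\Delta(nv)=n\Delta\varphi^e-\gamma_n+\widetilde\gamma_n\geq\widetilde\gamma_n\geq0.
\]
So $v\in\mathcal L$, and $v$ shows that $\mathrm H(3r,1/8)$ holds on $U'$. Finally
$d_n(3r)^4=O(\theta_n)\to0$, and Proposition \ref{general} applies.
\end{proof}

We end this section with the version for line bundles.

\begin{thm}\label{bundles}
Let $(X,\omega_X)$ be a compact K\"ahler manifold of dimension $m$. Let
$(L_n,h_n)$ be holomorphic line bundles with continuous Hermitian metrics such
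that $c_1(L_n,h_n)\geq a_n\omega_X$ as currents. Suppose that $a_n\to\infty$ and
$d_n:=\dim H^0(X,L_n)=o(a_n^{2m})$. Let $\Phi$ be a real $\mathscr C^3$ form of
bidegree $(m-1,m-1)$ with $\partial\dbar\Phi\not\equiv0$. Let $\Z$ be its integral
over the zero divisor of a section that is standard Gaussian for the $L^2$ product
given by $h_n$ and $\omega_X^m/m!$. Then
$\dW(\hZ,\N)=O\big((d_n/a_n^{2m})^{1/8}\big)\to0$.
\end{thm}

For $L_n=L^{\otimes n}$ we have $d_n=O(n^m)$, so it is enough that
$a_n/\sqrt n\to\infty$.

\begin{proof}
Put $\ell=a_n^{-1/2}$. Suppose that $n$ is large and that $\eta$ is a quasi-psh
function on $X$ with $\ddb\eta\geq-\ell^{-2}\omega_X$. The metric induced by
$h_ne^{-\eta}$ and $\omega_X$ on $L_n\otimes K_X^{-1}$ has curvature at least
$((2\pi-1)a_n-C)\omega_X\geq\ell^{-2}\omega_X$. Hence
\cite[Th\'eor\`eme 5.1]{Dem} gives the estimate of Lemma \ref{dbar}, up to a
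constant factor, for every smooth section $G$ and some $h\in H^0(X,L_n)$.

That lemma is the only global ingredient of \S2. The functions $\theta$, $\eta$
and $\tau$ used there are constant outside one coordinate ball, on which $L_n$ is
trivial, and the function $g$ is needed only on such a ball. Take these balls from
a finite atlas in which $\omega_X$ is comparable to the Euclidean form. Lemma
\ref{interp} then holds for sections, so the Bergman kernel does not vanish on the
diagonal. The unit vector $e_x$ is defined up to a unimodular factor, which we
choose measurably. The proof of Theorem \ref{kernel} gives \eqref{agmon} and
\eqref{decay} for all $x,y\in X$, with geodesic distance and with $r,c,C$
depending only on $(X,\omega_X)$.

Let $\nu=\omega_X^m/m!$ and $\frac1\pi\ddb\Phi=\psi\,\nu$. The Poincar\'e--Lelong
formula again gives $\Z-\E\Z=F(\psi)$, and the proof of Proposition \ref{general}
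applies unchanged.
\end{proof}

\section{Sharpness of the curvature conditions}

In both counterexamples the weight is almost flat on a small ball, and this ball
carries most of the variance. We keep the notation $\frac1\pi\ddb\Phi=\psi\,dV$,
$X=\supp\psi$ and $\nu=dV|_X$.

\begin{lem}\label{obstruction}
There is $\eta_0=\eta_0(m)>0$ with the following property. Let $\varphi_n$ be a
weight depending only on $|z|$, and let $B=B(0,2r)$. Suppose that
\[
\psi=1\text{ on }B,\qquad n\varphi_n\leq1\text{ on }B(0,r),\qquad\mu(\C^m)\leq2\Vol(B),
\]
and that $\E F(\psi\one_{X\setminus B})^2\leq\eta_0r^{4m}$. Then
$\sup_t|\PP(\hZ>t)-\PP(\N>t)|\geq\eta_0$.
\end{lem}

\begin{proof}
All constants depend only on $m$. Write $F'=F(\one_B)$,
$F''=F(\psi\one_{X\setminus B})$ and $\sigma=\|F'+F''\|_2$. Since the weight is
radial, $e_0$ is the constant $\mu(\C^m)^{-1/2}$. The sub-mean value inequality
gives $K(x,x)\leq Cr^{-2m}$ for $|x|<r/2$. For these $x$ we therefore have
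\[
|\rho(x,0)|^2=\frac1{\mu(\C^m)K(x,x)}\geq c.
\]
By \eqref{HS} and \eqref{var},
\[
\|F'\|_2\geq\frac12\langle T_{\one_B}e_0,e_0\rangle
=\frac12\int_B|\rho(x,0)|^2dV(x)\geq2c_1r^{2m}
\]
for some $c_1\in(0,1]$. If $\eta_0\leq c_1^2$, it follows that $\sigma\geq c_1r^{2m}$.

Let $S$ be the average of $|\xi|^2$ over $B$. Jensen's inequality and
$\E\log|\zeta|>-1$ give
\[
F'\leq\Vol(B)\big(\tfrac12\log S+1\big),\qquad\E e^{S/2}\leq\E e^{|\zeta|^2/2}=2.
\]
Hence $\PP(F'>t\sigma)\leq2\exp(-\frac12e^{ct-2})$ for $t>0$. This decays faster
than a Gaussian tail. So we can fix $t=t(m)$ for which it is at most
$p:=\frac13\PP(\N>t+1)$. Take $\eta_0=c_1^2p$. Chebyshev's inequality gives
$\PP(F''>\sigma)\leq p$. Thus $\PP(\hZ>t+1)\leq2p$, whereas $\PP(\N>t+1)=3p$.
\end{proof}

We need two more observations. First, let $\varphi(z)=g(\log|z|)$ be a weight with
$g$ convex, increasing and $\mathscr C^1$. If $g'(\log R)\leq1$, then
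$\varphi^e=\varphi$ on $B(0,R)$. Indeed, replacing $g$ beyond $\log R$ by its
tangent line gives a minorant in $\mathcal L$.

Second, suppose that $\mathrm H(\ell,0)$ holds on $\{z\in U:|z|>3r/2\}$, that
$r\leq\operatorname{dist}(X,\partial U)$, and that $r/\ell$ is large. Theorem
\ref{kernel}, with $r/10$ in place of $r$, applies to all points of $X\setminus B$,
where $B=B(0,2r)$. By \eqref{var} and Schur's test,
\begin{equation}\label{outer}
\E F(\psi\one_{X\setminus B})^2\leq C\big(\ell^{2m}+\Vol(X)e^{-cr/\ell}\big)\int\psi^2dV,
\end{equation}
where $c$ and $C$ depend only on $m$.

\begin{proof}[Proof of Theorem \ref{sharp}]
Fix a smooth convex function $h$ on $[0,\infty)$ with $h=0$ on $[0,1]$ and $h'=1$
on $[2,\infty)$. Let $\kappa\geq a$ be a constant to be chosen. Put
\[
r=(a\sqrt n)^{-1/2},\qquad
\varphi_n(z)=\frac a{\sqrt n}|z|^2+\kappa r^2h\Big(\frac{|z|^2}{r^2}\Big),\qquad
U=B\Big(0,\frac1{3\sqrt\kappa}\Big).
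\]
Then $\ddb\varphi_n\geq an^{-1/2}\omega$. The second derivatives of $\varphi_n$
are uniformly bounded, and the third derivatives are $O(1/r)=O(n^{1/4})$. As
$\varphi_n$ and $d\varphi_n$ vanish at the origin, (1) and (2) hold. Since
$\varphi_n\geq\kappa(|z|^2-2r^2)$, \eqref{growth} holds outside a fixed ball. The
derivative of $\varphi_n$ with respect to $\log|z|$ is at most $4\kappa|z|^2$. So
$D_n\supset B(0,1/(2\sqrt\kappa))$, and $U$ is relatively compact in the bulk.

Fix a real $u_0\in\mathscr C_c^\infty(B(0,1/3))$ with $\Delta u_0=1$ near $0$. Let
$\Phi$ be the constant multiple of $u_0(\sqrt\kappa z)\,\omega^{m-1}$ for which
$\psi(z)=(\Delta u_0)(\sqrt\kappa z)$. Then $\int\psi^2dV=C\kappa^{-m}$.

We check the hypotheses of Lemma \ref{obstruction} for large $n$. Clearly $\psi=1$
on $B=B(0,2r)$ and $n\varphi_n\leq1$ on $B(0,r)$. We have $\varphi_n\geq0$ on $B$
and $\varphi_n\geq\kappa|z|^2/2$ outside $B$. Therefore
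\[
\mu(\C^m)\leq\Vol(B)+\Big(\frac\pi{n\kappa}\Big)^m\leq2\Vol(B).
\]
For $|z|>3r/2$ we have $\ddb\varphi_n\geq\kappa\omega$. So \eqref{outer} applies
with $\ell=(n\kappa)^{-1/2}$, and $r/\ell$ is of order $n^{1/4}$. For large $n$ we
obtain
\[
\E F(\psi\one_{X\setminus B})^2\leq C\kappa^{-2m}n^{-m}=C(a/\kappa)^{2m}r^{4m},
\]
with $C$ independent of $a$ and $\kappa$. Choose $\kappa$ with
$C(a/\kappa)^{2m}\leq\eta_0$. By Lemma \ref{obstruction}, the distribution
function of $\hZ$ is at uniform distance at least $\eta_0$ from that of $\N$, for
all large $n$.
\end{proof}

\begin{proof}[Proof of the second assertion of Theorem \ref{single}]
Start with $\kappa_1=1$ and $s_0=1/2$. Given $\kappa_j$ and $s_{j-1}$, put
$\varepsilon_j=\kappa_j/j$, and choose an integer $n_j$, larger than the preceding
ones, such that
\[
r_j:=(\varepsilon_jn_j)^{-1/4}\leq\min\big(s_{j-1}/2,\ e^{-1/\varepsilon_j}\big).
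\]
Then set $s_j=1/n_j=\varepsilon_jr_j^4$ and $\kappa_{j+1}=\varepsilon_jr_j^2$. Note
that $s_j<r_j$ and $\kappa_{j+1}<\kappa_j$. Let $\gamma=\kappa_{j+1}$ on the
annulus $s_j<|z|<r_j$, for $j\geq1$, and let $\gamma=1$ elsewhere. Define
\[
q(t)=\frac1{2\pi}\int_{B(0,t)}\gamma\,dV,\qquad
\varphi(z)=\int_0^{|z|}\frac{q(t)}t\,dt.
\]
This is a radial weight with $\Delta\varphi=\gamma$. Since $q(t)\leq t^2/2$, we
have $\varphi^e=\varphi$ on the unit disc $U$. For $0<p<1$,
\[
\int_U\gamma^{-p}dV\leq\pi+\pi\sum_j\varepsilon_j^{-p}r_j^{2-2p}<\infty,
\]
because $r_j\leq e^{-1/\varepsilon_j}$ and $1/\varepsilon_j\geq j$.

Take a test form on $U$ with $\psi=1$ near $0$. We apply Lemma \ref{obstruction}
with $n=n_j$ and $r=r_j$, for large $j$. For $t\leq r_j$ we have
$q(t)\leq(\kappa_{j+1}t^2+s_jt)/2$. Hence $n_j\varphi\leq1/4+r_j/2\leq1$ on
$B(0,r_j)$. For $t\geq2r_j$ we have $n_jq(t)\geq3n_jr_j^2/2\geq2$. Hence
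$e^{-2n_j\varphi(z)}\leq(2r_j/|z|)^4$ outside $B=B(0,2r_j)$, which gives
$\mu(\C)\leq2\Vol(B)$.

Finally, $\gamma\geq\kappa_j$ for $|z|>r_j$. So \eqref{outer} applies with
$\ell^2=4/(n_j\kappa_j)=4r_j^4/j$, and it yields
\[
\E F(\psi\one_{X\setminus B})^2\leq C\big(r_j^4/j+e^{-c/r_j}\big)=o(r_j^4).
\]
By Lemma \ref{obstruction}, $\hZ$ does not converge to $\N$ along $n=n_j$.
\end{proof}

\begin{thebibliography}{BMO}

\bibitem[Bay]{Bay} T. Bayraktar,
\emph{Asymptotic normality of linear statistics of zeros of random polynomials},
Proc. Amer. Math. Soc. \textbf{145} (2017); arXiv:1604.02007.

\bibitem[BG]{BG} A. Bojnik and O. G\"uny\"uz,
\emph{A central limit theorem associated with a sequence of positive line bundles},
arXiv:2405.03479.

\bibitem[BMO]{BMO} J. Buckley, X. Massaneda and J. Ortega-Cerd\`a,
\emph{Inhomogenous random zero sets},
Indiana Univ. Math. J. \textbf{63} (2014); arXiv:1212.5548.

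\bibitem[BN]{BN} J. Buckley and A. Nishry,
\emph{Gaussian complex zeroes are not always normal: limit theorems on the disc},
arXiv:2104.12598.

\bibitem[Cha]{Cha} S. Chatterjee,
\emph{Fluctuations of eigenvalues and second order Poincar\'e inequalities},
Probab. Theory Related Fields \textbf{143} (2009), 1--40.

\bibitem[Chr]{Chr} M. Christ,
\emph{On the $\dbar$ equation in weighted $L^2$ norms in $\C^1$},
J. Geom. Anal. \textbf{1} (1991), 193--230.

\bibitem[Del]{Del} H. Delin,
\emph{Pointwise estimates for the weighted Bergman projection kernel in $\C^n$,
using a weighted $L^2$ estimate for the $\dbar$ equation},
Ann. Inst. Fourier \textbf{48} (1998), 967--997.

\bibitem[Dem]{Dem} J.-P. Demailly,
\emph{Estimations $L^2$ pour l'op\'erateur $\dbar$ d'un fibr\'e vectoriel
holomorphe semi-positif au-dessus d'une vari\'et\'e k\"ahl\'erienne compl\`ete},
Ann. Sci. \'Ecole Norm. Sup. (4) \textbf{15} (1982), 457--511.

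\bibitem[EMZ]{EMZ} R. Eldan, D. Mikulincer and A. Zhai,
\emph{The CLT in high dimensions: quantitative bounds via martingale embedding},
Ann. Probab. \textbf{48} (2020), 2494--2524.

\bibitem[Guo]{Guo} B. Guo,
\emph{Central limit theorems for common zeros via Bergman kernels},
arXiv:2603.04588.

\bibitem[Lin]{Lin} N. Lindholm,
\emph{Sampling in weighted $L^p$ spaces of entire functions in $\C^n$ and
estimates of the Bergman kernel},
J. Funct. Anal. \textbf{182} (2001), 390--426.

\bibitem[NS]{NS} F. Nazarov and M. Sodin,
\emph{Fluctuations in random complex zeroes: asymptotic normality revisited},
Int. Math. Res. Not. (2011); arXiv:1003.4251.

\bibitem[RY]{RY} D. Revuz and M. Yor,
\emph{Continuous martingales and Brownian motion}, 3rd ed., Springer, 1999.

\bibitem[SaTo]{SaTo} E. B. Saff and V. Totik,
\emph{Logarithmic potentials with external fields}, with Appendix B by T. Bloom,
Springer, 1997.

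\bibitem[SZ]{SZ} B. Shiffman and S. Zelditch,
\emph{Number variance of random zeros on complex manifolds, II: smooth statistics},
Pure Appl. Math. Q. \textbf{6} (2010); arXiv:0711.1840.

\bibitem[ST]{ST} M. Sodin and B. Tsirelson,
\emph{Random complex zeroes, I. Asymptotic normality},
Israel J. Math. \textbf{144} (2004), 125--149.

\end{thebibliography}
\end{document}
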